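# NESTED SECANT FACTORIZATIONS: SOLVING SYSTEMS WITH HIERARCHICAL JACOBIANS FROM FUNCTION VALUES ALONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine, up to constant factors, how many residual evaluations are needed to solve a nonsingular linear system with hierarchical low-rank structure. The hierarchy and the rank bounds are known, but entries and transposes are not available. If the off-diagonal block rows of a binary partition have rank at most $k$, and the condition number is unrestricted, the answer is $\Theta(k\log(n/k))$. It is attained with $O(nk^2\log(n/k))$ operations. If only the far-field block rows on a grid of fixed dimension $D\ge2$ have rank at most $k$, the answer is $\Theta(k(n/k)^{(D-1)/(2D-1)})$, even for polynomially conditioned matrices. In both cases, determining the matrix requires at least $n-1$ evaluations. Our methods are randomized and apply Martínez's secant equation $Rs=Ay$ recursively. For nonlinear systems they have the same cost per iteration and converge locally with order two, with high probability, if the Jacobian is Lipschitz, nonsingular and structured at the solution. Arithmetic is assumed exact.

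## 1. INTRODUCTION

Our subject is the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when only values of $F$ can be computed. We write $J(x)$ for the Jacobian. A difference of two values approximates a product $J(x)s$, but there is no such formula for $J(x)^Ts$.

A finite-difference Newton step costs $n$ evaluations. On linear problems, Broyden's method needs up to $2n$ [9], and Jacobian-free Krylov methods [14] need up to $n$. Dereziński, Epperly and Meyer [7] showed that order $n$ is unavoidable, even for perfectly conditioned matrices. They asked which structural assumptions govern the cost. For normal matrices, an answer in terms of the eigenvalues is given in [4].

The classical assumption is sparsity, which Curtis, Powell and Reid [5] used to save evaluations. To save linear algebra as well, Dennis and Marwil [6] and Johnson and Austria [13] applied secant corrections to triangular factors. Martínez [18] isolated the principle behind this. If the approximate Jacobian is written as $A^{-1}R$, the secant equation becomes

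$$Rs-Ay=0,\qquad y=F(x+s)-F(x), \tag{1.2}$$

which is linear in the pair $(A,R)$. He proved local superlinear convergence for a large family of updates, and proposed designing the factorization to fit the Jacobian. His theory does not say how many evaluations a structure can save.

The main classes of dense matrices with cheap factorizations are now the hierarchical ones [10]. They arise from integral equations, Schur complements, and products and inverses of band matrices. They can be constructed from a few products with $J$ and $J^T$ [1,15,16,20]. The transpose is essential here. For

$$J=I+e_1v^T,\qquad v_1=0, \tag{1.3}$$

each evaluation reveals one linear functional of $v$, so determining $J$ takes $n-1$ evaluations. Stronger obstructions are given in [11]. Gallmeier and Otto [8] avoid the transpose by assuming that each row is close to a known subspace of small dimension. Without such information, we know of no earlier bound below order $n$ for solving all hierarchical systems from function values.

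We show that these systems can be solved without determining the Jacobian. Take a small group of equations that depends on the distant unknowns through a matrix of low rank. Most linear combinations of these equations involve only nearby unknowns. The combinations $A$ and their gradients $R$ can be found together from (1.2), with a few evaluations shared by all groups. We then restrict all later differences to the null space of $R$, merge neighbouring groups, and repeat. A long row, as in (1.3), is examined only when few degrees of freedom remain.

We prove that the resulting counts are optimal up to constant factors.

| Blocks of rank at most $k$ | Evaluations necessary and sufficient for a linear system |
|---|---|
| Off-diagonal block rows (no bound on conditioning) | $\Theta(k\log(n/k))$ |
| Far-field block rows, two-dimensional grid | $\Theta(k^{2/3}n^{1/3})$ |
| Far-field block rows, three-dimensional grid | $\Theta(k^{3/5}n^{2/5})$ |

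The upper bounds give the exact solution with probability one. The lower bounds hold for all adaptive randomized algorithms, even if they only have to halve the residual. The first method also has a small backward error when the structure is only approximate. This error matches, up to a constant, the approximation bound obtained in [1] with the same order of products by both $J$ and $J^T$.

Several ingredients are borrowed. The orthogonal elimination is modelled on the ULV solver of Chandrasekaran, Gu and Pals [3], which needs the matrix. Separating near and far interactions in a random sample is the block nullification of Levitt and Martinsson [15]. Fresh samples at each level are used in [1]. Taking differences within the null space of the equations already treated goes back to the methods of Brown and Brent (see [2,17]).

**NOTATION**

$\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm and $X^+$ the pseudoinverse. Logarithms are to base 2.

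For index sets $P$ and $Q$, $X(P,Q)$ is the corresponding submatrix. $\mathbb R^P$ is the space of vectors supported in $P$, and $E_P$ is the orthogonal projector onto it.

A Gaussian matrix has independent $N(0,1)$ entries. A singular value decomposition of order $m$ counts as $O(m^3)$ operations.

## 2. THE NEW METHODS

Let $\mathcal P_0,\dots,\mathcal P_h$ be partitions of $\{1,\dots,n\}$, where $\mathcal P_0$ consists of singletons and $\mathcal P_h$ has one block. Each block of level $\ell\ge1$ is the union of $\nu_\ell$ blocks of level $\ell-1$, its *children*. Each block $P$ has a neighbourhood $N(P)\supset P$.

We are given $k_0=1$, positive integers $k_1,\dots,k_{h-1}$, and $k_h=0$. We set

$$m_\ell=\nu_\ell k_{\ell-1},\qquad g_\ell=m_\ell-k_\ell,$$

and require $g_\ell\ge0$. We also need positive integers $\delta_\ell$. There are two cases.

**CASE I.** Here $n=2^h$, and $\mathcal P_\ell$ consists of consecutive intervals of length $2^\ell$. We take $N(P)=P$ and $\delta_\ell=m_\ell=2k_{\ell-1}$. Define

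$$\mathcal H=\{J:\ \operatorname{rank}J(P,P^c)\le k_\ell\ \text{ for all }\ell\text{ and }P\in\mathcal P_\ell\},\qquad K=\sum_{\ell=0}^{h-1}k_\ell .$$

The condition $k_\ell\le2k_{\ell-1}$ loses nothing, since the rank for a block is at most the sum of the ranks for its children. If $k_\ell=\min\{k,2^\ell\}$ for $\ell<h$, with $1\le k\le n/2$, we write $\mathcal H(k)$. Then $K=\Theta(k\log(n/k))$.

**CASE II.** The indices are the points of a cubic grid of dimension $D\ge2$ whose side is a power of 2. For a dyadic cube $P$, let $N(P)$ be the union of $P$ and the dyadic cubes of the same size that touch it, corners included. For $1\le k\le n$, define

$$\mathcal F(D,k)=\{J:\ \operatorname{rank}J(P,N(P)^c)\le k\ \text{ for all dyadic cubes }P\},$$

$$q=k(n/k)^{(D-1)/(2D-1)}.$$

Let $L$ be the largest integer with $2^{L(2D-1)}\le nk^{1-1/D}$. Then $2^{LD}\le n$. Put $h=L+1$. For $\ell\le L$, let $\mathcal P_\ell$ consist of the cubes of side $2^\ell$, and put

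$$k_\ell=\min\{k,2^{D\ell}\},\qquad \delta_\ell=\big\lceil 40D\,3^{D-1}k^{1/D}2^{\ell(D-1)}\big\rceil .$$

At the last level all blocks are merged, and $\delta_h=m_h$.

**THE ITERATION.** Let $x$ be the current point, with $F(x)\ne0$. For each $P\in\mathcal P_\ell$ we build a subspace $U_P\subset\mathbb R^P$ of dimension $k_\ell$, which holds the equations not yet treated. Put $U_\ell=\bigoplus_{P\in\mathcal P_\ell}U_P$.

We also build a subspace $W_\ell$ of the same dimension as $U_\ell$, which holds the directions still free. Its orthogonal projector is $\Pi_\ell$. Initially $U_0=W_0=\mathbb R^n$. Steps 1–3 are performed for $\ell=1,\dots,h$.

*Step 1.* Let $p_\ell=2(m_\ell+\delta_\ell)+8$. Draw a new Gaussian $n\times p_\ell$ matrix $G$, and put $S=\Pi_{\ell-1}G$. For each column $s$ of $S$, compute the corresponding column of $Y$:

$$y=\frac{F(x+ts)-F(x)}{t},\qquad t=\frac{\|F(x)\|}{\|s\|}. \tag{2.1}$$

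*Step 2.* For $P\in\mathcal P_\ell$, let $U_P^-$ be the sum of the spaces $U_I$ over the children $I$ of $P$. Let $V_P\subset W_{\ell-1}$ be the range of the singular value decomposition of $\Pi_{\ell-1}E_{N(P)}$, truncated to rank at most $\delta_\ell$. Let the pair $(A_P,R_P)$ of $g_\ell\times n$ matrices solve

$$\text{Minimize }\ \|RS-AY\|_F \tag{2.2}$$

$$\text{s.t. }\ AA^T=I,\quad\text{the rows of }A\text{ lie in }U_P^-,\quad\text{the rows of }R\text{ lie in }V_P. \tag{2.3}$$

*Step 3.* Stack these matrices to form $A_\ell$ and $R_\ell$. Put

$$U_P=U_P^-\cap\ker A_P,\qquad W_\ell=W_{\ell-1}\cap\ker R_\ell .$$

If $R_\ell$ lacks full row rank, replace $W_\ell$ by a subspace of dimension $\dim U_\ell$. In Case I, do this by keeping $k_\ell$ dimensions in each block.

*Step 4.* After the last level, put $z_0=0$ and compute

$$z_\ell=z_{\ell-1}-R_\ell^+A_\ell F(x+z_{\ell-1}),\qquad \ell=1,\dots,h. \tag{2.4}$$

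The new point is $x_+=x+z_h$.

Ties are broken by a fixed measurable rule. In Case I, induction shows that $W_\ell=\bigoplus_PW_P$, with $W_P\subset\mathbb R^P$ of dimension $k_\ell$. So $V_P$ is simply the sum of the spaces $W_I$ of the two children.

Problem (2.2)–(2.3) has an explicit solution. Let $\hat U$ and $\hat V$ be orthonormal bases of $U_P^-$ and $V_P$, and put $\hat S=\hat V^TS$. Let the rows of $\hat A$ be left singular vectors of $\hat U^TY(I-\hat S^+\hat S)$ for its $g_\ell$ smallest singular values. Then

$$A_P=\hat A\hat U^T,\qquad R_P=A_PY\hat S^+\hat V^T .$$

**LEMMA 2.1.** One iteration uses at most $17K$ evaluations in Case I, and at most $C_Dq$ in Case II, where $C_D$ depends only on $D$. For $\mathcal H(k)$, it uses $O(nk^2\log(n/k))$ further operations and $O(nk)$ storage.

**PROOF.** The number of evaluations is $\sum_\ell(p_\ell+1)$. In Case I this is $8K+9h\le17K$.

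In Case II we have $k_\ell\le k^{1/D}2^{\ell(D-1)}$ and $m_h\le kn2^{-LD}$. So the total is at most a constant, depending on $D$, times

$$k^{1/D}2^{L(D-1)}+kn2^{-LD}.$$

By the choice of $L$, each term is at most $2^Dq$.

For $\mathcal H(k)$, store the bases and the pair of each block in the coordinates of its children. This takes $O(\sum_\ell n2^{-\ell}m_\ell^2)=O(nk)$ numbers. Applying the bases of a level, or their transposes, to one vector then costs $O(nk)$, and this is done $O(K)$ times. The small problems cost $O(\sum_\ell n2^{-\ell}m_\ell^3)=O(nk^2)$. ∎

**EXAMPLE 1.** *Factorizations with band factors.* For an interval $P$, put $\rho(X)=\operatorname{rank}X(P,P^c)$. Block multiplication shows that $\rho(XZ)$, like $\rho(X+Z)$, is at most $\rho(X)+\rho(Z)$. Also $\rho(X^{-1})=\rho(X)$, because

$$\rho(X)=\dim(X\mathbb R^{P^c}+\mathbb R^{P^c})-|P^c|.$$

A matrix of half-bandwidth $w$ has $\rho\le2w$. Thus the matrices $A^{-1}R$ of [18] lie in $\mathcal H(4w)$ when both factors have half-bandwidth $w\le n/8$. More generally, Case I covers every expression formed by sums, products and inverses from a few band and low-rank matrices. Only a bound on the total of the bandwidths and ranks has to be known.

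**EXAMPLE 2.** *Weak admissibility.* Hierarchically semiseparable matrices of rank $k$ are those for which both $J$ and $J^T$ lie in $\mathcal H(k)$. If only the blocks between siblings have rank at most $k$ (the HODLR format), the block rows have rank $O(k\log(n/k))$. An iteration then uses $O(k\log^2(n/k))$ evaluations.

**EXAMPLE 3.** *Strong admissibility.* The $\mathcal H^2$, or fast multipole, structure on a uniform grid requires both $J$ and $J^T$ to lie in $\mathcal F(D,k)$. It is covered by Case II.

## 3. CONVERGENCE RESULTS

Fix a matrix $J$ and consider one iteration. Define

$$\Delta_\ell=R_\ell-A_\ell J\Pi_{\ell-1},\qquad \Delta=\sum_{\ell=1}^hA_\ell^T\Delta_\ell,\qquad B=J+\Delta . \tag{3.1}$$

The rows of $A_\ell$ form an orthonormal basis of $U_{\ell-1}\cap U_\ell^\perp$. So the matrix $A$ obtained by stacking all the $A_\ell$ is orthogonal, and

$$\|\Delta\|_F^2=\sum_\ell\|\Delta_\ell\|_F^2 .$$

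The first lemma says that the method works with a block triangular factorization of $B$. Only its diagonal blocks are stored. The evaluations in (2.4) supply the action of the others.

**LEMMA 3.1.** $B$ is nonsingular if and only if every $R_\ell$ has full row rank. In that case, for any vectors $b_1,\dots,b_h$, the recursion

$$z_0=0,\qquad z_\ell=z_{\ell-1}+R_\ell^+A_\ell(b_\ell-Jz_{\ell-1})$$

gives

$$Bz_h=\sum_\ell A_\ell^TA_\ell b_\ell,\qquad \|z_j\|\le\|B^{-1}\|\Big(\sum_{\ell\le j}\|A_\ell b_\ell\|^2\Big)^{1/2}. \tag{3.2}$$

**PROOF.** The spaces $Z_\ell=W_{\ell-1}\cap W_\ell^\perp$ form an orthogonal decomposition of $\mathbb R^n$. The rows of $R_\ell$ lie in $Z_\ell$, and their number is $\dim Z_\ell$. By (3.1),

$$A_\ell B=A_\ell J(I-\Pi_{\ell-1})+R_\ell .$$

So $AB$ is block lower triangular for this decomposition, with diagonal blocks $R_\ell|_{Z_\ell}$. This proves the first assertion.

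The recursion is forward substitution for the equations $A_\ell Bz=A_\ell b_\ell$, which gives the identity in (3.2). Finally, $z_j$ is an orthogonal projection of $z_h$ and does not depend on $b_{j+1},\dots,b_h$. Setting these to zero gives the inequality. ∎

For the next three lemmas, assume that in (2.1) we always have

$$\|y-Js\|\le\varepsilon\|s\|, \tag{3.3}$$

where $\varepsilon\ge0$ is not random. For $P\in\mathcal P_\ell$, let $\tau_P$ be the minimum of $\|R-AJ\Pi_{\ell-1}\|_F$ subject to (2.3).

**LEMMA 3.2.** Conditionally on the levels before $\ell$,

$$\mathbb E\,\|R_P-A_PJ\Pi_{\ell-1}\|_F^2\le100(\tau_P^2+4n\varepsilon^2).$$

**PROOF.** Write $p=p_\ell$. For a feasible pair put $X=R-AJ\Pi_{\ell-1}$. Then

$$RS-AY=XG-A(Y-JS),\qquad \|A(Y-JS)\|_F\le\varepsilon\|G\|_F .$$

Let $X_P$ correspond to $(A_P,R_P)$, and let $X_0$, chosen independently of $G$, attain $\tau_P$. By (2.2),

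$$\|X_PG\|_F\le\|X_0G\|_F+2\varepsilon\|G\|_F .$$

The rows of every feasible $X$ lie in $V_P+\Pi_{\ell-1}J^TU_P^-$. This space does not depend on $G$ and has dimension at most $m_\ell+\delta_\ell$. If it is zero there is nothing to prove. Otherwise, let $T$ be an orthonormal basis of it. Then $T^TG$ is Gaussian, and

$$\|X_P\|_F^2\le2\|(T^TG)^+\|^2\big(\|X_0G\|_F^2+4\varepsilon^2\|G\|_F^2\big). \tag{3.4}$$

We use [12, Proposition 10.4]: if $\Gamma$ is a Gaussian $a\times p$ matrix with $p-a\ge4$, then for $u\ge1$,

$$\Pr\Big\{\|\Gamma^+\|\ge\frac{e\sqrt p}{p-a+1}\,u\Big\}\le u^{-(p-a)}.$$

Here $p-a\ge\max\{p/2,8\}$. Integrating the tail gives

$$\mathbb E\|(T^TG)^+\|^4\le2(2e)^4/p^2 .$$

For fixed $X$, the variable $\|XG\|_F^2$ is a combination of $\chi_p^2$ variables with nonnegative weights of sum $\|X\|_F^2$. Hence

$$\mathbb E\|XG\|_F^4\le p(p+2)\|X\|_F^4 .$$

Use this with $X=X_0$ and $X=I$, and apply the Cauchy–Schwarz inequality to each term of (3.4). The constant is $8\sqrt2\,e^2\sqrt{1+2/p}$, which is less than 100 because $p\ge12$. ∎

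We can now treat Case I for an arbitrary matrix.

**THEOREM 3.1.** Let $F(x)=Jx-b$, with any $J\in\mathbb R^{n\times n}$. In Case I, let $h'$ be the number of levels $\ell<h$ with $g_\ell>0$. For $\mathcal H(k)$ we have $h'\le\log(n/k)$. Then

$$\mathbb E\|\Delta\|_F^2\le100\,h'\min_{H\in\mathcal H}\|J-H\|_F^2 ,$$

and $(J+\Delta)(x_+-x)=-F(x)$ whenever $J+\Delta$ is nonsingular.

**PROOF.** Fix $H\in\mathcal H$ and $P\in\mathcal P_\ell$. Since $\dim U_P^-=g_\ell+k_\ell$, there is a feasible $A$ with $AHE_{P^c}=0$. The matrix $R=AJE_P\Pi_{\ell-1}$ is also feasible, and

$$AJ\Pi_{\ell-1}-R=A(J-H)E_{P^c}\Pi_{\ell-1}.$$

Therefore

$$\tau_P\le\|(J-H)(P,P^c)\|_F. \tag{3.5}$$

The squares of these bounds add up to at most $\|J-H\|_F^2$ on each level. The last level, and those with $g_\ell=0$, contribute nothing. Apply Lemma 3.2 with $\varepsilon=0$ and Lemma 3.1 with $b_\ell=-F(x)$. ∎

In Case II the neighbourhoods overlap, and $W_\ell$ does not split into blocks. We must show that its restriction to $N(P)$ still has small dimension, up to the errors already made.

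**LEMMA 3.3.** In Case II, let $J\in\mathcal F(D,k)$ be nonsingular, and put $d_\ell^2=\sum_{j<\ell}\|\Delta_j\|_F^2$. Then, for $P\in\mathcal P_\ell$,

$$\tau_P\le\sqrt n\,\|J\|\,\|J^{-1}\|\,d_\ell .$$

**PROOF.** If $\ell=h$, then $V_P=W_{h-1}$ and $\tau_P=0$. Let $\ell\le L$.

For $j<\ell$ we have $R_j\Pi_{\ell-1}=0$, so $A_jJ\Pi_{\ell-1}=-\Delta_j\Pi_{\ell-1}$. The rows of these $A_j$ form an orthonormal basis of $U_{\ell-1}^\perp$. Hence

$$\|\Pi_{\ell-1}J^Ta\|\le d_\ell\|a\|\qquad\text{for }a\perp U_{\ell-1}. \tag{3.6}$$

Call a dyadic cube $Q$ *interior* if its level is less than $\ell$ and $N(Q)\subset N(P)$. The maximal interior cubes are disjoint. For such a cube, of level $j$, put

$$C_Q=\{a\in\mathbb R^Q:\ a\perp U_Q,\ \ a^TJE_{N(Q)^c}=0\}.$$

This space has codimension at most $2k_j$ in $\mathbb R^Q$. It is orthogonal to $U_j$, and hence to $U_{\ell-1}\subset U_j$.

Let $Z=J^T\bigoplus_QC_Q$, which is a subspace of $\mathbb R^{N(P)}$. By (3.6),

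$$\|\Pi_{\ell-1}v\|\le\|J^{-1}\|\,d_\ell\|v\|\qquad\text{for }v\in Z. \tag{3.7}$$

We now bound the codimension of $Z$. The set $N(P)$ is a box with sides at most $3\cdot2^\ell$. A cube of level $j<\ell$ in this box that is not interior lies along one of its faces. So the number of such cubes is at most

$$n_j=2D(3\cdot2^{\ell-j})^{D-1}.$$

The same bound holds for $j=\ell$, since $3^D\le n_\ell$. The parent of a maximal interior cube is not interior. Thus there are at most $2^Dn_{j+1}=2n_j$ maximal interior cubes of level $j$, and at most $n_0$ points are left uncovered.

Since $J$ is nonsingular, the codimension of $Z$ in $\mathbb R^{N(P)}$ is at most

$$n_0+4\sum_{j<\ell}n_jk_j\ \le\ 10D\,3^{D-1}2^{\ell(D-1)}\sum_{j\ge0}\min\{k2^{-j(D-1)},2^j\}\ \le\ \delta_\ell .$$

For the last inequality, split the sum at $2^j=k^{1/D}$. Each part is at most $2k^{1/D}$.

Let $X=\Pi_{\ell-1}E_{N(P)}$, and let $X'$ be its truncation in Step 2. By (3.7) and the minimax principle,

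$$\|X-X'\|\le\|J^{-1}\|d_\ell .$$

Since $\operatorname{rank}J(P,N(P)^c)\le k_\ell$, some feasible $A$ satisfies $AJ=AJE_{N(P)}$. Then $AJ\Pi_{\ell-1}=AJX^T$. The matrix $R=AJX'^T$ is feasible and gives the required bound. ∎

From now on, *structured* means belonging to $\mathcal H$ in Case I and to $\mathcal F(D,k)$ in Case II.

**LEMMA 3.4.** If $J$ is structured and nonsingular, then $\mathbb E\|\Delta\|_F^2\le C_0^2\varepsilon^2$, where $C_0$ depends only on $J$ and the parameters of the method.

**PROOF.** In Case I, (3.5) with $H=J$ gives $\tau_P=0$, and Lemma 3.2 applies. In Case II each level has at most $n$ blocks, so Lemmas 3.2 and 3.3 give

$$\mathbb E\,d_{\ell+1}^2\le\big(1+100n^2\|J\|^2\|J^{-1}\|^2\big)\,\mathbb E\,d_\ell^2+400n^2\varepsilon^2 .$$

The result follows, since $d_1=0$ and $d_{h+1}=\|\Delta\|_F$. ∎

**THEOREM 3.2.** Let $F(x)=Jx-b$, with $J$ structured and nonsingular. From any starting point, one iteration gives $J^{-1}b$ with probability one.

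**PROOF.** Here $\varepsilon=0$, so $\Delta=0$ almost surely. Apply Lemma 3.1 with $b_\ell=-F(x)$. ∎

We turn to nonlinear systems. Let $F\in C^1(\Omega)$, with $\Omega$ open and convex, and let $x^*\in\Omega$ satisfy $F(x^*)=0$. Assume that $J^*=J(x^*)$ is structured and nonsingular, and that

$$\|J(x)-J^*\|\le M\|x-x^*\|\qquad\text{for }x\in\Omega. \tag{3.8}$$

No structure is required away from $x^*$, and no initial matrix is needed.

**THEOREM 3.3.** There is a constant $C\ge1$, depending on $F$ and the parameters of the method, with the following property. Let $0<\eta<1$ and $\|x^0-x^*\|\le\eta/(8C)$. With probability at least $1-\eta$, the iterates are well defined and, until $x^*$ is reached,

$$\|x^{i+1}-x^*\|\le\frac{C\,2^{i+1}}{\eta}\|x^i-x^*\|^2,\qquad \|x^i-x^*\|\le2^{-2^i}.$$

In particular, the convergence is R-quadratic and has Q-order at least two.

**PROOF.** Put $\beta=\|J^{*-1}\|$, $f=\|F(x)\|$ and $\varphi(z)=F(x+z)-F(x)-J^*z$. By (3.8), there are a constant $C_1$ and a ball around $x^*$ such that, for $x$ in the ball:

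(i) $f$ is at most a constant times $\|x-x^*\|$, and conversely;

(ii) if $\|z\|\le\max\{1,4\beta\}f$, then $x+z\in\Omega$ and $\|\varphi(z)\|\le C_1f\|z\|$;

(iii) $4\beta\sqrt h\,C_1f\le1$.

By (ii), condition (3.3) holds with $J=J^*$ and $\varepsilon=C_1f$.

Let $0<\theta<1$, and suppose that $\|x-x^*\|\le\theta/C$, with $C$ large. By Lemma 3.4 and Markov's inequality, with probability at least $1-\theta$,

$$\|\Delta\|\le C_0C_1f/\theta\le1/(2\beta).$$

On this event $\|B^{-1}\|\le2\beta$. Formula (2.4) is the recursion of Lemma 3.1 with $b_\ell=-F(x)-\varphi(z_{\ell-1})$. If $\|z_\ell\|\le4\beta f$ for all $\ell<j$, then (3.2) and (iii) give

$$\|z_j\|\le2\beta\big(f+4\beta\sqrt h\,C_1f^2\big)\le4\beta f .$$

So this bound holds for every $j$. By the identity in (3.2), $\|F(x)+Bz_h\|\le4\beta\sqrt h\,C_1f^2$. Now

$$J^*(x_+-x^*)=[J^*(x-x^*)-F(x)]+[F(x)+Bz_h]-\Delta z_h .$$

The first bracket has norm at most $M\|x-x^*\|^2$, and the last term at most $4\beta C_0C_1f^2/\theta$. So, for $C$ large and independent of $\theta$,

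$$\|x_+-x^*\|\le(C/\theta)\|x-x^*\|^2. \tag{3.9}$$

At iteration $i$ take $\theta_i=\eta2^{-i-1}$, and put $u_i=2C\|x^i-x^*\|/\theta_i$. Then $u_0\le1/2$. As long as $u_i\le1/2$, estimate (3.9) applies and gives $u_{i+1}\le u_i^2$, except with conditional probability at most $\theta_i$. Since $\sum_i\theta_i=\eta$, both inequalities follow.

Together they imply that $\|x^{i+1}-x^*\|/\|x^i-x^*\|^p\to0$ for every $p<2$. ∎

## 4. OPTIMALITY OF THE METHODS

Consider algorithms that are given $b$, evaluate $F(x)=Jx-b$ at adaptively chosen points, and return a point $\hat x$. They may use randomness and unlimited computation. An algorithm *succeeds* if

$$\|J\hat x-b\|\le\|b\|/2 .$$

For a class $\mathcal C$, let $\operatorname{ev}(\mathcal C)$ be the least number of evaluations with which some algorithm succeeds with probability at least $2/3$, for every $b$ and every nonsingular $J\in\mathcal C$.

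We prove lower bounds by drawing $J$ at random. It then suffices to treat deterministic algorithms.

**A. OFF-DIAGONAL BLOCK ROWS**

**THEOREM 4.1.** For every choice of the ranks in Case I,

$$K\le\operatorname{ev}(\mathcal H)\le17K .$$

In particular, $\operatorname{ev}(\mathcal H(k))=\Theta(k\log(n/k))$.

**PROOF.** The upper bound follows from Lemma 2.1 and Theorem 3.2.

*The matrix.* Assign row indices to blocks from the bottom up. A singleton has one unassigned index. A block of level $\ell\ge1$ inherits $2k_{\ell-1}$ unassigned indices, takes $g_\ell$ of them, and leaves $k_\ell$.

Let the rows assigned to $P$ be supported in $P$. Then at most $k_\ell$ rows of $J(P,P^c)$ are nonzero, so $J\in\mathcal H$.

One row of the top block is a Gaussian vector $v^T$, and $b$ is the corresponding coordinate vector. The other rows assigned to a block $P$ of level $\ell$ form a matrix $\Lambda\Gamma_P$. Here $\Gamma_P$ is Gaussian with $g'_\ell$ rows, where $g'_\ell=g_\ell$ for $\ell<h$ and $g'_h=g_h-1$. All the entries are independent, and the number $\Lambda>0$ will be chosen last.

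The pattern contains the diagonal, so $J$ is nonsingular almost surely. Since $\Lambda$ is known, we may suppose that the algorithm receives the answers for $\Lambda=1$.

*The claim.* Put $t_\ell=g'_1+\dots+g'_\ell$, so that $t_0=0$ and $t_h=K$. Consider an algorithm with evaluation points $x_1,\dots,x_{K-1}$ and output $x_K$.

Let $X_P(t)$ be the span of the restrictions of $x_1,\dots,x_t$ to $P$. Let $T_P$ be the matrix on the columns $P$ formed by all the $\Gamma_Q$ with $Q\subset P$, including $Q=P$. For $P$ of level $\ell$, let $\sigma_P$ be the largest number in $[0,1]$ such that

$$\|T_Px\|\ge\sigma_P\|x\|\qquad\text{for }x\in X_P(t_\ell).$$

Call a nonnegative random variable *uniformly positive* if for every $\eta>0$ there is $\gamma>0$, independent of the algorithm, such that the variable exceeds $\gamma$ with probability at least $1-\eta$. This property is preserved by finite products and minima. We claim that every $\sigma_P$ has it.

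At level 0 we have $\sigma_P=1$. For $P$ of level $\ell\ge1$, let $\sigma$ be the smaller of the values for its children. Let $T'$ be $T_P$ without the rows $\Gamma_P$. Then $\|T'x\|\ge\sigma\|x\|$ on $X_P(t_{\ell-1})$.

Apply Gram–Schmidt to the restricted points, in order. This gives an orthonormal basis $q_1,\dots,q_u$ of $X_P(t_\ell)$ whose first $u_0$ vectors span $X_P(t_{\ell-1})$. We have $u-u_0\le g'_\ell$. Write $Q_0=[q_1,\dots,q_{u_0}]$.

Fix $j>u_0$. For $\beta\in\mathbb R^{g'_\ell}$, define $\alpha$ by

$$\alpha^T=-\beta^T\Gamma_PQ_0(T'Q_0)^+ .$$

The vector $(\alpha,\beta)$ is orthogonal to $T_Pq_i=(T'q_i,\Gamma_Pq_i)$ for $i\le u_0$. Orthogonality for $u_0<i<j$ imposes fewer than $g'_\ell$ linear conditions on $\beta$. So we can satisfy them with $\|\beta\|=1$, and then $\|\alpha\|\le\|\Gamma_P\|/\sigma$.

Condition on all the rows other than $\Gamma_P$, and on the answers received before $q_j$ appears. These determine $q_j$, $\alpha$ and $\beta$. They involve $\Gamma_P$ only through $\Gamma_Pq_1,\dots,\Gamma_Pq_{j-1}$, so $\Gamma_Pq_j$ is still standard Gaussian. Hence

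$$\xi_j=\alpha^TT'q_j+\beta^T\Gamma_Pq_j$$

is conditionally normal with variance 1, and $\Pr\{|\xi_j|\le\gamma\}\le\gamma$.

The distance from $T_Pq_j$ to the span of its predecessors is at least $|\xi_j|/(1+\|\Gamma_P\|/\sigma)$. So the product of the singular values of $T_P[q_1,\dots,q_u]$ is at least

$$\sigma^{u_0}\prod_{j>u_0}\frac{|\xi_j|}{1+\|\Gamma_P\|/\sigma}.$$

Each singular value is at most $\|T_P\|$, and $u\le n$. The laws of $\|T_P\|$ and $\|\Gamma_P\|$ do not depend on the algorithm. This proves the claim by induction.

*Conclusion.* Let $P$ be the top block. Success implies both $v^Tx_K\ge1/2$ and $\Lambda\sigma_P\|x_K\|\le1/2$. Hence it implies $\Lambda\sigma_P\le\|v\|$. By the claim, we can choose $\Lambda$ so that this has probability less than $1/2$ for every algorithm. ∎

**B. FAR-FIELD BLOCK ROWS**

We shall embed a dense system of order about $q$ in the grid. One evaluation can then test each dense row against a different vector, so we need a lower bound that allows this.

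**LEMMA 4.1.** Let $z$ be uniform on the unit sphere of $\mathbb R^r$. Given $z$, let $c_1,\dots,c_{r-1}$ be independent standard Gaussian vectors in $z^\perp$. Suppose that an algorithm adaptively asks for numbers $c_i^Tv$, at most $t$ times for each $i$, and returns a vector $w$. If $t+1\le r/20$, then

$$\Pr\{|w^Tz|>\|w\|/2\}\le\sqrt r\,e^{-r/60}.$$

**PROOF.** See the Appendix.

**THEOREM 4.2.** For each $D\ge2$ there are constants $c_D,C_D>0$ such that

$$c_D\,k(n/k)^{\frac{D-1}{2D-1}}\ \le\ \operatorname{ev}(\mathcal F(D,k))\ \le\ C_D\,k(n/k)^{\frac{D-1}{2D-1}}.$$

The lower bound remains true if we also require $J^T\in\mathcal F(D,k)$ and $\|J\|\|J^{-1}\|\le72n^7$.

**PROOF.** The upper bound follows from Lemma 2.1 and Theorem 3.2.

Let $\omega$ be the largest power of $2^D$ not exceeding $k$. Let $\mu$ be the largest power of 2 with $\mu^{2D-1}\le n/\omega$. Put $r=\omega\mu^{D-1}$, so that $r\ge4^{-D}q$.

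The matrices $\pm I$ show that at least one evaluation is needed. So, after decreasing $c_D$, we may assume that $r$ exceeds any given absolute constant. We show that $r/40$ evaluations do not suffice.

*Tracks.* Call the dyadic cubes with $\omega$ points *cells*, and those with $\mu^D$ cells *stations*. There are at least $\mu^{D-1}$ stations. Order them so that consecutive stations share a face. Each station then has an entry face and a different exit face; the missing face of the first and last station is chosen freely.

Partition the cells of each station into $\mu^{D-1}$ paths from the entry face to the exit face. If the faces are opposite, use straight lines. Otherwise, choose cell coordinates $\xi\in\{1,\dots,\mu\}^D$ in which the faces are $\xi_1=1$ and $\xi_2=1$. Use the sets on which $\max\{\xi_1,\xi_2\},\xi_3,\dots,\xi_D$ are constant.

In both cases, every cell of the entry face begins exactly one path, and every cell of the exit face ends exactly one. So the paths join into $\mu^{D-1}$ chains, each of which visits all the stations.

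Number the points of each cell from 1 to $\omega$. The points of a chain that carry the same number form a *track*. The $r$ tracks partition the grid. Give each chain a station of its own, and choose there one point of each of its tracks, called the *root*.

*The matrix.* Let $z$ and $c_i=(c_{ij})$ be as in Lemma 4.1, and put $\Lambda=6n^4$. There are three kinds of equations.

(a) If $u$ is not a root, its equation is $\Lambda(x_u-x_{u'})=0$, where $u'$ is the next point of its track towards the root.

(b) The equation of the root of track $i<r$ is $\Lambda\sum_jc_{ij}x_{u(i,j)}=0$. Here $u(i,j)$ is a fixed point of track $j$ in the station of that root.

(c) The equation of the root $u$ of track $r$ is $x_u=1$.

Let $P$ be a dyadic cube. If $|P|\le\omega$, both $J(P,N(P)^c)$ and $J(N(P)^c,P)$ have rank at most $k$. If $P$ is larger, equations (a) and (c) contribute to neither, because they involve only equal or adjacent cells. Equations (b) contribute only if $P$ lies inside a station, and then at most $\omega$ of them do. So $J$ and $J^T$ belong to $\mathcal F(D,k)$.

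One evaluation of $F$ reveals one number $c_i^Tv$ for each $i$, with $v$ depending on $i$, and nothing else.

*Reduction to the lemma.* Let $C$ be the matrix with rows $c_i^T$. Its restriction to $z^\perp$ is a square Gaussian matrix. For large $r$, with probability at least $9/10$,

$$\|C\|_F\le2r,\qquad |z_r|\ge1/r,\qquad \|Cv\|\ge r^{-2}\|v\|\ \text{ for }v\perp z. \tag{4.1}$$

For the last bound, note that the distance from each row to the span of the others is distributed as $|N(0,1)|$. All these distances exceed $r^{-3/2}$, except with probability at most $r^{-1/2}$.

Assume (4.1). Suppose that the residual of $x$ in equations (a) and (b) has norm at most $1/2$, and let $w\in\mathbb R^r$ list the values of $x$ at the roots. By (a), every $x_u$ is within $\sqrt n/(2\Lambda)$ of the value at its root. By (b), it follows that $\|Cw\|\le(1+2n^2)/(2\Lambda)$. Hence

$$\operatorname{dist}(w,\mathbb Rz)\le1/4. \tag{4.2}$$

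If $x$ is a successful output, then (c) gives $\|w\|\ge1/2$. With (4.2), this implies $|w^Tz|>\|w\|/2$. By Lemma 4.1, for large $r$ this has probability at most $1/10$. So, conditionally on (4.1), the algorithm succeeds with probability at most $1/9$.

It remains to bound the condition number under (4.1). If $\|Jx\|\le1/2$, then (4.2) holds and $|w_r|\le1/2$. Since $|z_r|\ge1/r$, we obtain $\|w\|\le r$, and so $\|x\|\le2n^{3/2}$. Thus $J$ is nonsingular and $\|J^{-1}\|\le4n^{3/2}$. Also $\|J\|_F\le3n\Lambda=18n^5$. ∎

## 5. FINAL REMARKS

We have used the secant equation for a pair of factors to solve hierarchical systems from far fewer function values than it takes to determine their matrices. For the two classes considered, this settles the order of the number of evaluations needed to solve a linear system.

The two classes behave differently. Under weak admissibility, and for fixed $k$, a logarithmic number of evaluations suffices. Under strong admissibility a power of $n$ is necessary, although constructions that use the transpose need only logarithmically many products [16].

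The results have the following limits.

- The methods refit the factors at every iteration. They are not least-change methods with one evaluation per step.
- The lower bounds concern one linear system, with no information beyond its class. They do not exclude savings from reusing information between nonlinear iterations.
- The matrices in the proof of Theorem 4.1 may be extremely ill-conditioned, and only their block rows obey the rank bounds. We do not know whether the full factor $\log(n/k)$ is needed for polynomially conditioned matrices, or when $J^T\in\mathcal H(k)$ as well.
- In Case II the arithmetic is polynomial in $n$, but we have not reduced it to nearly linear cost.

We have not analysed rounding errors or performed numerical experiments.

## APPENDIX. PROOF OF LEMMA 4.1

We use a truncated likelihood ratio, a device applied to eigenvector problems in [19].

Treat $w$ as one more question to row 1. Each row then receives at most $d=t+1$ questions. By Gram–Schmidt, we may assume that the vectors submitted to any one row are orthonormal. For row $i$, put

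$$a_i=\sum_v(v^Tz)^2,\qquad u_i=\sum_v(v^Tz)(c_i^Tv),$$

where the sums run over the questions to that row answered so far.

Stop the run, without answering, at the first question that would make some $a_i$ exceed $1/4$. Let $\mathcal E$ be the event that this happens. It contains the event $|w^Tz|>\|w\|/2$.

Let $\Pr_0$ be the law under which the $c_i$ are independent standard Gaussian vectors in $\mathbb R^r$, independent of $z$. Under this law, the questions of the unstopped run are independent of $z$. Writing $z$ as a normalized Gaussian vector, we obtain, with independent $\chi^2$ variables,

$$\Pr\nolimits_0(\mathcal E)\le r\Pr\{3\chi_d^2\ge\chi_{r-d}^2\}\le r\,\mathbb E\,e^{(3\chi_d^2-\chi_{r-d}^2)/8}=r\,5^{d/2}(4/5)^{r/2}. \tag{A.1}$$

Now fix $z$. For orthonormal questions forming the columns of $Q$, the answers of one row have covariance $I-Q^Tzz^TQ$ under the true law, and $I$ under $\Pr_0$. The conditional density of each answer is given by the same formula when the questions are adaptive. So the likelihood ratio of the stopped run is

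$$\mathcal L=\prod_i(1-a_i)^{-1/2}\exp\Big(-\frac{u_i^2}{2(1-a_i)}\Big)=\prod_i\frac{\phi_{1-a_i}(u_i)}{\phi_1(0)},$$

where $\phi_a$ is the density of $N(0,a)$.

Put $u_i'=u_i+\sqrt{1/4-a_i}\,\gamma_i$, with new independent $N(0,1)$ variables $\gamma_i$. Under $\Pr_0$, each answer adds to one $u_i$ a centred normal variable. Its variance is the increase in $a_i$, which is known beforehand. So, for all real $\lambda_i$, the process

$$\exp\sum_i\big(\lambda_iu_i-\lambda_i^2a_i/2\big)$$

is a martingale with a bounded number of steps. It follows that

$$\mathbb E_0\exp\sum_i\lambda_iu_i'=\exp\sum_i\lambda_i^2/8 .$$

That is, the $u_i'$ are independent $N(0,1/4)$ variables.

By the convolution rule for normal densities, $\mathcal L$ is the average over the $\gamma_i$ of $\prod_i\phi_{3/4}(u_i')/\phi_1(0)$. Jensen's inequality gives

$$\mathbb E_0\mathcal L^2\le\Big(\tfrac43\,\mathbb E_0\,e^{-4u_1'^2/3}\Big)^{r-1}=(16/15)^{(r-1)/2}. \tag{A.2}$$

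The event $\mathcal E$ is determined by $z$ and the stopped run. Averaging over $z$ and using (A.1), (A.2) and $d\le r/20$, we obtain

$$\Pr(\mathcal E)^2=\big(\mathbb E_0[\mathcal L\,\mathbf 1_{\mathcal E}]\big)^2\le \mathbb E_0\mathcal L^2\cdot\Pr\nolimits_0(\mathcal E)\le r\,5^{r/40}(64/75)^{r/2}\le r\,e^{-r/30}.\qquad∎$$
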